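# Desirability and conditional lower previsions on infinite spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miranda and Zaffalon proved that, on a finite possibility space, coherent conditional lower previsions are exactly as expressive as coherent sets of conditionally strictly desirable gambles. We settle the infinite case, which they left open. Their condition is insufficient on every infinite space, and one further axiom makes it necessary and sufficient for representation by a possibly infinite collection of conditional lower previsions. A compactness axiom characterises representation by finite collections on finite partitions, and in that case we determine the least number of conditioning events. Under conglomerability, we give a characterisation in finitely many steps for finitely many nested partitions. For two non-nested partitions of a countable space, the represented set can be non-analytic and can take $\omega_1$ steps to construct.

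## 1. Introduction

**Background and motivation.** Imprecise beliefs can be described by the gambles a subject accepts, or by the prices she would pay for gambles contingent on events. The first description is a set of desirable gambles, and the second a collection of conditional lower previsions [10, 11]. The first determines the second, but information may be lost on the way. One would like to recognise, from the set of gambles itself, when nothing is lost.

For unconditional lower previsions the answer is Walley's strict desirability [10, Section 3.7]. For conditional ones on a *finite* space it is the theorem of Miranda and Zaffalon [4, Theorem 15]: a coherent set is equally expressive with a finite coherent collection if and only if it is *conditionally strictly desirable*. They showed that the condition remains necessary on infinite spaces. They listed as open problems the extension of the theorem to such spaces and the treatment of infinite partitions under conglomerability.

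The correspondence was later recast for preference relations as *full Archimedeanity* [12]. De Bock [1, Proposition 10], following Williams, describes on any space the smallest coherent set that induces given conditional lower previsions, by listing its generators. Van Camp and Seidenfeld [9] study the different problem of representation by sets of mass functions. The conglomerable theory is developed in [5, 6, 7]. As far as we know, no axiomatic counterpart of [4, Theorem 15] has been given for infinite spaces.

**Problems and contributions.** On an infinite space the problem splits into three. Which coherent sets are expressed

1. by some collection of conditional lower previsions;
2. by a finite collection on finite partitions, as in [4];
3. by a collection together with the requirement of conglomerability?

After the preliminaries in Section 2, we answer the first two questions for every possibility space in Section 3. Theorem 1 identifies the axiom missing from conditional strict desirability, and gives a dual description by full conditional previsions. Theorem 2 characterises finite collections and finds a generating family of conditioning events of least size. On finite spaces each theorem yields [4, Theorem 15]. Proposition 1 gives the exact worst-case size of a representing collection.

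Section 4 addresses the third question. For $m$ nested partitions the expressible sets are described by a formula with $m$ steps (Theorem 3). For finitely many countable partitions $\omega_1$ steps suffice, and this is optimal already for two partitions (Theorem 4).

Section 5 concludes. In Appendix A we show that the sequence of lower previsions studied in [6, 7] need not converge to the conglomerable natural extension, a question raised in [7]. The proofs are in Appendix B.

## 2. Desirable gambles and conditional lower previsions

### 2.1. Sets of desirable gambles

Let $\Omega$ be a non-empty set, $\mathcal L$ the set of *gambles* (bounded real functions) on $\Omega$, and $\mathcal L^+$ the set of non-negative non-zero gambles. We identify events with their indicators.

*Definition* 1 (**Coherence for gambles**). A set $\mathcal E\subseteq\mathcal L$ is *coherent* if it includes $\mathcal L^+$, does not contain $0$, and is closed under sums and positive multiples. The *natural extension* $\operatorname{ext}(\mathcal R)$ of $\mathcal R\subseteq\mathcal L$ consists of the non-empty finite positive combinations of elements of $\mathcal R\cup\mathcal L^+$.

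Coherent sets and natural extensions contain every gamble that dominates one of their elements. We use this without further mention.

### 2.2. Conditional lower previsions

For $f\in\mathcal L$ and $\emptyset\ne B\subseteq\Omega$, a coherent set $\mathcal E$ *induces* the value
$$\underline P_{\mathcal E}(f|B):=\sup\{\mu:B(f-\mu)\in\mathcal E\}.$$
A *conditional lower prevision* $\underline P(\cdot|\mathcal B)$ assigns a real number $\underline P(f|B)$ to each $f$ in a domain $\mathcal H\subseteq\mathcal L$ and each $B$ in a partition $\mathcal B$ of $\Omega$. A *collection* is a finite or infinite family $(\underline P_j(\cdot|\mathcal B_j))_j$, with domains $\mathcal H^j$. Its *conditioning events* are the elements of the partitions $\mathcal B_j$.

A collection is *coherent* if a single coherent set induces all its values. This is Williams' notion [1, Definition 8]. For finitely many finite partitions it agrees with Walley's notion, used in [4]; see [4, Remark 4].

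A *full conditional prevision* is a coherent assignment $P(f|B)$, defined for all gambles and all non-empty events, that is linear in $f$. We use the topology of pointwise convergence on these assignments. Williams' envelope theorem [8, 11] states that $\underline P_{\mathcal E}$ is the pointwise minimum of the full conditional previsions that dominate it. These form a non-empty compact set.

The next two definitions come from [4, Section 6.2], except that we also allow infinite collections and partitions.

*Definition* 2 (**Equal expressivity**). A coherent collection and a coherent set $\mathcal E$ are *equally expressive* if $\mathcal E=\operatorname{ext}(\mathcal R)$, where
$$\mathcal R:=\bigcup_j\{B(f-\mu):B\in\mathcal B_j,\ f\in\mathcal H^j,\ \mu<\underline P_j(f|B)\}.\tag{1}$$

*Definition* 3 (**Conditional strict desirability**). Let $B_f^\varepsilon:=\{|f|\ge\varepsilon\}$. A coherent set $\mathcal E$ is *conditionally strictly desirable* if

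(CSD) for every $f\in\mathcal E$ and every sufficiently small $\varepsilon>0$, there is $\delta>0$ with $B_f^\varepsilon(f-\delta)\in\mathcal E$.

## 3. Equal expressivity on arbitrary spaces

Throughout this section $\mathcal E$ is a coherent set. For a non-empty event $B$, let
$$\mathcal E_B:=\{f\in\mathcal L:f=Bf,\ \underline P_{\mathcal E}(f|B)>0\}\subseteq\mathcal E.$$
A family $\mathcal C$ of non-empty events *generates* $\mathcal E$ if $\mathcal E=\operatorname{ext}(\bigcup_{B\in\mathcal C}\mathcal E_B)$.

### 3.1. Arbitrary collections

*Definition* 4 (**Witness**). A non-empty event $B$ is a *witness* for $f$ if $\{f<0\}\subseteq B$ and $\underline P_{\mathcal E}(f|B)>0$. The set of gambles that have a witness is denoted by $\mathcal E^\circ$.

If $B$ is a witness for $f$, then $f\ge Bf\in\mathcal E_B$. Thus a single conditional price certifies that $f$ is desirable. For $\delta>0$, define
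$$W_f^\delta:=\{f<0\}\cup\{f\ge\delta\},\qquad T_\delta f:=W_f^\delta(f-\delta).$$
The gamble $T_\delta f$ equals $f-\delta$ where $f<0$, and $\max\{f-\delta,0\}$ elsewhere. It is $f$ after a fee of $\delta$ that is never allowed to create a new loss.

**Lemma 1.**

1. *If $f\ge g_1+\dots+g_r$, with $r\geq1$ and $g_i\in\mathcal E_{B_i}$, then $\bigcup_iB_i$ is a witness for $f$.*
2. *$\mathcal E^\circ=\operatorname{ext}(\bigcup_{B\neq\emptyset}\mathcal E_B)$, and this is the smallest coherent set that induces $\underline P_{\mathcal E}$.*
3. *$f\in\mathcal E^\circ$ if and only if $T_\delta f\in\mathcal E$ for some $\delta>0$.*

The minimality of the natural extension in the second statement is known [1, Proposition 10].

**Lemma 2.** *If the set $\mathcal R$ of a collection is included in $\mathcal E$, then it is included in the union of the sets $\mathcal E_B$ over its conditioning events. In particular, the conditioning events of a collection equally expressive with $\mathcal E$ generate $\mathcal E$. Conversely, if the elements of some partitions generate $\mathcal E$, then the collection induced by $\mathcal E$ on those partitions, with domains $\mathcal L$, is equally expressive with $\mathcal E$.*

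We consider two axioms.

(W) If $f\in\mathcal E$, then $T_\delta f\in\mathcal E$ for some $\delta>0$. [Witnesses]

(UL) If $f\in\mathcal E$, then $f-\delta\{f<0\}\in\mathcal E$ for some $\delta>0$. [Uniform margin on Losses]

**Theorem 1.** *For a coherent set $\mathcal E$ on any space $\Omega$, the following are equivalent:*

1. *$\mathcal E$ is equally expressive with some coherent collection.*
2. *$\mathcal E$ satisfies (W).*
3. *$\mathcal E$ satisfies (CSD) and (UL).*
4. *$\mathcal E=\bigcap_{P\in\mathcal M}\mathcal D(P)$ for a non-empty compact set $\mathcal M$ of full conditional previsions, where*
$$\mathcal D(P):=\{f:P(f|B)>0\text{ for some non-empty }B\supseteq\{f<0\}\}.$$

*In that case the partitions in the collection can be chosen with at most two elements each.*

Neither axiom in the third statement can be dropped on any infinite space.

*Example* 1. Take distinct points $x_0,x_1,\dots$ of $\Omega$ and let $h:=\{x_0\}-\sum_{n\ge1}\frac1n\{x_n\}$. Consider
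$$\mathcal E:=\mathcal L^+\cup\{f:f(x_0)>0\text{ and }\{f\le-\varepsilon\}\text{ is finite for all }\varepsilon>0\}.$$
This set is coherent, because $\{f+g\le-\varepsilon\}\subseteq\{f\le-\varepsilon/2\}\cup\{g\le-\varepsilon/2\}$. It satisfies (CSD). Indeed, for small $\varepsilon$ the gamble $B_f^\varepsilon(f-\varepsilon/2)$ is in $\mathcal L^+$ if $f$ is, and otherwise it is positive at $x_0$ and negative at finitely many points. But (UL) fails at $h\in\mathcal E$. Hence no collection, finite or infinite, is equally expressive with $\mathcal E$.

In the other direction, the coherent set
$$\mathcal L^+\cup\{f:f\ge0\text{ outside }\{x_0\},\ \inf\nolimits_{n\ge1}nf(x_n)>0\}$$
satisfies (UL) and violates (CSD) at $-h$. ♦

### 3.2. Finite collections

Axiom (W) gives each desirable gamble its own witness. To obtain a finite collection, witnesses must be shared.

(CW) For every infinite regular cardinal $\kappa\le\max\{|\Omega|,\aleph_0\}$ and every family $(f_\xi)_{\xi<\kappa}$ in $\mathcal E\setminus\mathcal L^+$, some event is a witness for $f_\xi$ for $\kappa$ many indices $\xi$. [Common Witnesses]

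On a countable space, this says that every sequence in $\mathcal E\setminus\mathcal L^+$ has a subsequence with a common witness.

To identify the conditioning events that are needed, write
$$A\preceq B\quad\text{if}\quad B-\delta A\in\mathcal E\cup\{0\}\text{ for some }\delta>0.$$
This is an imprecise version of the ordering of events into layers that is familiar for full conditional probabilities [3].

*Definition* 5 (**Essential events**). A non-empty event $C$ is *saturated* if $A\preceq C$ implies $A\subseteq C$. A saturated event $C$ is *essential* if
$$\mathcal E_C\not\subseteq\operatorname{ext}\Big(\bigcup\{\mathcal E_D:D\subsetneq C,\ D\text{ saturated}\}\Big).\tag{2}$$

**Theorem 2.** *For a coherent set $\mathcal E$ on any space $\Omega$, the following are equivalent:*

1. *$\mathcal E$ is equally expressive with a finite coherent collection on finite partitions.*
2. *$\mathcal E$ satisfies (CW).*
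3. *There are finitely many essential events, and they generate $\mathcal E$.*

*In that case the least size of a generating family is the number of essential events.*

Suppose $\Omega$ is finite. Then (CSD) says that $\{f\ne0\}$ is a witness for each $f\in\mathcal E$, and (CW) follows because there are finitely many events. So (CSD), (W) and (CW) coincide, and we recover [4, Theorem 15]. On infinite spaces, every cardinal in (CW) is needed.

*Example* 2. Fix $x_0\in\Omega$ and put $X:=\Omega\setminus\{x_0\}$. A family $\mathcal A$ of non-empty subsets of $X$ defines the coherent set
$$\mathcal E(\mathcal A):=\mathcal L^+\cup\{f:f\ge0\text{ on }X,\ \inf\nolimits_Af>0\text{ for some }A\in\mathcal A\}.$$
The witnesses for $f\in\mathcal E(\mathcal A)\setminus\mathcal L^+$ are the events $B\ni x_0$ that include a member of $\mathcal A$ and satisfy $\inf_{B\cap X}f>0$. In particular, (W) holds.

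Identify an infinite regular cardinal $\kappa\le|\Omega|$ with a subset of $X$, and let $\mathcal A$ consist of its tails $[\xi,\kappa)$. Each gamble in $\mathcal E(\mathcal A)\setminus\mathcal L^+$ has the witness $\{x_0\}\cup[\xi,\kappa)$ for all large $\xi$. Hence the requirement in (CW) holds at regular cardinals below $\kappa$, by taking a supremum, and above $\kappa$, by the pigeonhole principle. It fails at $\kappa$ for the gambles $f_\xi:=[\xi,\kappa)-\{x_0\}$. ♦

**Proposition 1.** *Let $N:=2^{n-1}-1$ if $|\Omega|=n\ge2$ is finite, and $N:=2^{|\Omega|}$ if $\Omega$ is infinite. Every coherent set satisfying (W) is equally expressive with a collection of at most $N$ conditional lower previsions. For some such set no smaller collection suffices, whatever its partitions.*

## 4. Equal expressivity under conglomerability

We now fix partitions $\mathcal B_1,\dots,\mathcal B_m$, which may be infinite. For a convex cone $\mathcal K$ containing $0$ and a partition $\mathcal B$, let
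$$\mathcal K^{\mathcal B}:=\{f\in\mathcal L:Bf\in\mathcal K\text{ for all }B\in\mathcal B\}.$$

*Definition* 6 (**Conglomerability** [7, 10]). A coherent set $\mathcal E$ is *conglomerable* if $(\mathcal E\cup\{0\})^{\mathcal B_j}\subseteq\mathcal E\cup\{0\}$ for $j=1,\dots,m$. The *conglomerable natural extension* of a set of gambles is the intersection of its conglomerable coherent supersets, provided there is one.

Call $\mathcal E$ *conglomerably expressible* if it is the conglomerable natural extension of the set (1) of some coherent collection, on any partitions. By Lemmas 1 and 2, this happens exactly when $\mathcal E$ is the conglomerable natural extension of $\mathcal E^\circ$. It remains to describe that extension.

Nested partitions are known to behave well with respect to conglomerable coherence [5]. They do so here too.

**Theorem 3.** *Suppose that $\mathcal B_j$ refines $\mathcal B_{j+1}$ for $j<m$, and let $\mathcal E$ be coherent and conglomerable. Put*
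$$\mathcal F_0:=\mathcal E^\circ\cup\{0\},\qquad\mathcal F_j:=\mathcal F_{j-1}+\mathcal F_{j-1}^{\mathcal B_j}\quad(1\le j\le m).$$
*The conglomerable natural extension of $\mathcal E^\circ$ is $\mathcal F_m\setminus\{0\}$. Hence $\mathcal E$ is conglomerably expressible if and only if $\mathcal E\subseteq\mathcal F_m$.*

For a single partition, the condition is that every desirable gamble can be written as $g+h$, where $g$ and each piece $Bh$ either vanish or have a witness.

For general partitions, define
$$\mathcal K_0:=\mathcal E^\circ\cup\{0\},\qquad\mathcal K_{\alpha+1}:=\mathcal K_\alpha+\mathcal K_\alpha^{\mathcal B_1}+\dots+\mathcal K_\alpha^{\mathcal B_m},$$
and take unions at limit ordinals. Let $\omega_1$ be the first uncountable ordinal. When $\Omega$ is countable, we regard sets of gambles as subsets of the Polish space $\mathbb R^\Omega$. Recall that an *analytic* set is a continuous image of a Borel subset of a Polish space.

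**Theorem 4.**

1. *If $\mathcal B_1,\dots,\mathcal B_m$ are countable, a coherent and conglomerable set $\mathcal E$ is conglomerably expressible if and only if $\mathcal E\subseteq\mathcal K_{\omega_1}$.*
2. *There are two partitions of a countable space and a conglomerably expressible set $\mathcal E$ such that $\mathcal E^\circ$ is Borel, $\mathcal E$ is not analytic, and $\mathcal E\not\subseteq\mathcal K_\alpha$ for every countable $\alpha$. The conglomerable natural extension of the set (1) of the pair $\underline P_{\mathcal E}(\cdot|\mathcal B_1),\underline P_{\mathcal E}(\cdot|\mathcal B_2)$ is not analytic either.*

Miranda and Zaffalon asked how much conglomerability complicates the natural extension [4, Section 7]. Without it, membership means that there exist finitely many gambles satisfying an inequality [4, Theorem 9]. With it, membership cannot in general be expressed by the existence of countably many gambles, events and numbers satisfying a Borel condition.

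## 5. Conclusions

Conditional strict desirability plays two roles on finite spaces, and these separate on infinite ones. Axiom (W) says that a coherent set is the least one compatible with its conditional lower previsions. Axiom (CW) says that, in addition, finitely many conditioning events suffice.

Under conglomerability we have a finite description for finitely many nested partitions. For finitely many arbitrary countable partitions our criterion is a transfinite construction rather than an axiom, and its length cannot be reduced. We have not characterised the sets expressed by a *finite* collection on *infinite* partitions, nor treated conglomerability with respect to all partitions at once.

## Appendix A. Additional results

The ordinal $\omega_1$ also governs the conglomerable natural extension of an unconditional lower prevision, with a single partition $\mathcal B$.

A *linear prevision* is the expectation of a finitely additive probability. A *coherent lower prevision* $\underline Q$ on $\mathcal L$ is a lower envelope of linear previsions, and $\mathcal M(\underline Q)$ denotes the weak\*-compact convex set of those that dominate it. Put
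$$\underline Q(f|B):=\min_{P\in\mathcal M(\underline Q)}\frac{P(Bf)}{P(B)}\quad\text{if }\underline Q(B)>0,$$
and $\underline Q(f|B):=\inf_Bf$ otherwise. This value is non-decreasing in $\underline Q$. When $\underline Q(B)>0$, it is the unique $\mu$ with $\underline Q(B(f-\mu))=0$.

Let $\underline Q(f|\mathcal B)$ be the gamble equal to $\underline Q(f|B)$ on each $B\in\mathcal B$. Then $\underline Q$ is *conglomerable* if $\underline Q(f-\underline Q(f|\mathcal B))\ge0$ for all $f$ [10, Section 6.8]. By the monotonicity just noted, lower envelopes preserve conglomerability. So if a coherent $\underline P$ has a conglomerable coherent majorant, it has a least one, its *conglomerable natural extension* $\underline F$.

Put $\mathcal M_0:=\mathcal M(\underline P)$, let $\underline E_\alpha$ be the lower envelope of $\mathcal M_\alpha$, and define
$$\mathcal M_{\alpha+1}:=\{P\in\mathcal M_\alpha:P(f-\underline E_\alpha(f|\mathcal B))\ge0\text{ for all }f\in\mathcal L\},$$
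with intersections at limit ordinals. Thus $\underline E_{\alpha+1}$ is Walley's natural extension of $\underline E_\alpha$ and $\underline E_\alpha(\cdot|\mathcal B)$.

The finite stages were introduced in [7], where it was asked whether they converge to $\underline F$. In [6] it is shown that infinitely many of them can be distinct, and sufficient conditions for convergence to $\underline F$ are given.

**Theorem 5.**

1. *Whenever $\underline F$ exists, it equals $\underline E_{\omega_1}$.*
2. *For every $\gamma\le\omega_1$ there is an instance in which $\underline F$ exists, $\underline P(B)>0$ for all $B\in\mathcal B$, and $\underline E_\alpha\ne\underline E_{\alpha+1}$ for all $\alpha<\gamma$. The space is countable if $\gamma$ is.*

*In particular, $\lim_n\underline E_n$ can differ from $\underline F$ on a countable space.*

## Appendix B. Proofs

We repeatedly use two facts. First, $B(f-\mu)\in\mathcal E$ whenever $\mu<\underline P_{\mathcal E}(f|B)$. Second, every gamble in $\operatorname{ext}(\bigcup_{B\in\mathcal C}\mathcal E_B)\setminus\mathcal L^+$ dominates a non-empty finite sum of gambles $g_i\in\mathcal E_{B_i}$ with $B_i\in\mathcal C$.

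**Proof of Lemma 1.** (1) Put $B:=\bigcup_iB_i$. The $g_i$ vanish outside $B$, so $f\ge0$ there. Choose $\delta>0$ with $g_i-\delta B_i\in\mathcal E$ for all $i$. Then $B(f-\delta)\ge\sum_i(g_i-\delta B_i)\in\mathcal E$.

(2) A gamble with witness $B$ dominates an element of $\mathcal E_B$, which gives one inclusion. The other follows from (1), together with the fact that $\{x\}$ is a witness for $f\in\mathcal L^+$ whenever $f(x)>0$. Being a natural extension included in $\mathcal E$, the set $\mathcal E^\circ$ is coherent. It induces $\underline P_{\mathcal E}$, because $\mu<\underline P_{\mathcal E}(f|B)$ implies $B(f-\mu)\in\mathcal E_B$. Any coherent set inducing $\underline P_{\mathcal E}$ includes every $\mathcal E_B$, and hence $\mathcal E^\circ$.

(3) If $T_\delta f\in\mathcal E$, then $W_f^\delta$ is non-empty and is a witness. The converse follows from the pointwise inequality
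$$T_\delta f\ge B(f-\delta)\quad\text{for all }B\supseteq\{f<0\}.\tag{3}$$
□

**Proof of Lemma 2.** Let $g=B(f-\mu)$ be as in (1). For small $\delta>0$ we have $B(g-\delta)\in\mathcal R\subseteq\mathcal E$, so $g\in\mathcal E_B$. This proves the first two statements. For the collection induced by $\mathcal E$, each $g\in\mathcal E_B$ with $B$ a conditioning event equals $B(g-0)\in\mathcal R$. So $\mathcal R$ is exactly the union of these sets $\mathcal E_B$. □

**Proof of Theorem 1.** By Lemma 1, (W) says that $\mathcal E=\mathcal E^\circ$, that is, that the family of all non-empty events generates $\mathcal E$. Every such event belongs to a partition with at most two elements. Lemma 2 now gives (1)⇔(2) and the last assertion.

(2)⇒(3). Suppose $T_\delta f\in\mathcal E$. Axiom (UL) follows from $f-\delta\{f<0\}\ge T_\delta f$. For $0<\varepsilon<\delta$ we have
$$B_f^\varepsilon(f-\varepsilon)\ge T_\varepsilon f\ge T_\delta f.$$
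Indeed, the first two gambles differ only where $-\varepsilon<f<0$, and there the first is zero and the second negative. This gives (CSD).

(3)⇒(2). Given $f\in\mathcal E$, choose $\delta>0$ with $g:=f-\delta\{f<0\}\in\mathcal E$. By (CSD) there are $\varepsilon\in(0,\delta)$ and $\eta>0$ with $B_g^\varepsilon(g-\eta)\in\mathcal E$. Since $f\ge g$ and $B_g^\varepsilon\supseteq\{f<0\}$, the event $B_g^\varepsilon$ is a witness for $f$.

(4)⇒(2). By Lemma 1, each $\mathcal D(P)$ is a coherent set inducing $P$. Let $f\in\bigcap_{P\in\mathcal M}\mathcal D(P)$. The open sets $\{P:P(f|B)>\delta\}$, with $\delta>0$ and $\emptyset\neq B\supseteq\{f<0\}$, cover $\mathcal M$. For $P$ in such a set, Eq. (3) gives $T_\delta f\in\mathcal D(P)$. Taking the least $\delta$ in a finite subcover, we obtain $T_\delta f\in\mathcal D(P)$ for all $P\in\mathcal M$.

(2)⇒(4). Let $\mathcal M$ consist of the full conditional previsions dominating $\underline P_{\mathcal E}$. Clearly $\mathcal E=\mathcal E^\circ\subseteq\bigcap_{P\in\mathcal M}\mathcal D(P)$. For $f$ in this intersection, the preceding paragraph gives $\delta>0$ with $T_\delta f\in\mathcal D(P)$ for all $P\in\mathcal M$. Then $W_f^\delta\neq\emptyset$ and $P(f|W_f^\delta)\ge\delta$ for all these $P$. By the envelope theorem, $W_f^\delta$ is a witness for $f$. □

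The proof of Theorem 2 uses the following properties of $\preceq$.

**Lemma 3.**

1. *The relation $\preceq$ is transitive and extends inclusion. If $A\preceq B$ and $A'\preceq B$, then $A\cup A'\preceq B$.*
2. *If $D$ is a witness for $f$ and $f\le0$ outside $C$, then $D\preceq C$.*
3. *If $B$ is a witness for $f$ and $B\subseteq A\preceq B$, then $A$ is a witness for $f$.*

**Proof.** (1) If $A\subseteq B$, then $B-A\ge0$. The other claims follow from
$$C-\delta\eta A=(C-\eta B)+\eta(B-\delta A),\qquad 2B-\delta(A\cup A')\ge(B-\delta A)+(B-\delta A').$$

(2) Choose $\delta>0$ with $D(f-\delta)\in\mathcal E$. Then $(\sup|f|)\,C-\delta D\ge D(f-\delta)$, and $\sup|f|>0$.

(3) Choose $\delta,\eta>0$ with $B(f-\delta)\in\mathcal E$ and $B-\eta A\in\mathcal E\cup\{0\}$. Since $Af\ge Bf$,
$$A(f-\delta\eta)\ge B(f-\delta)+\delta(B-\eta A)\in\mathcal E.\qquad\square$$

**Proof of Theorem 2.** (1)⇒(2). By Lemmas 2 and 1(1), every $f\in\mathcal E\setminus\mathcal L^+$ has a witness that is a union of conditioning events. There are finitely many such unions, so (CW) holds.

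(3)⇒(1). Apply Lemma 2 to $\{\Omega\}$ and the partitions $\{C,C^c\}$ with $C\ne\Omega$ essential.

(2)⇒(3). Applying (CW) to a constant sequence shows that every $f\in\mathcal E\setminus\mathcal L^+$ has a witness. We proceed in four steps.

*Step 1: saturation.* For $B\neq\emptyset$ let $\overline B:=\{x:\{x\}\preceq B\}\supseteq B$. We claim that $\overline B\preceq B$.

Otherwise there is $A\subseteq\overline B\setminus B$ with $A\not\preceq B$; choose it of least cardinality. By Lemma 3(1), $A$ is infinite. Let $\kappa$ be the cofinality of $|A|$, and write $A$ as an increasing union of non-empty sets $A_\xi$, $\xi<\kappa$, each of cardinality less than $|A|$. By minimality there are $\delta_\xi>0$ with
$$f_\xi:=B-\delta_\xi A_\xi\in\mathcal E\setminus\mathcal L^+.$$
By (CW), some $D$ is a witness for $f_\xi$ for unboundedly many $\xi$. It includes the corresponding sets $A_\xi$, and hence $A$. Lemma 3(2) gives $D\preceq B$, so $A\preceq B$, a contradiction.

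It follows that $\overline B$ is saturated: if $A\preceq\overline B$, then $\{x\}\preceq B$ for every $x\in A$. By Lemma 3(3), if $B$ is a witness for a gamble, then so is $\overline B$. We also obtain:

(†) If $C$ is a saturated witness for $f\in\mathcal E\setminus\mathcal L^+$, then $Cf\in\mathcal E\setminus\mathcal L^+$. For every witness $D$ for $Cf$, the event $\overline D$ is a saturated witness for $f$ included in $C$.

Indeed, $Cf\in\mathcal E_C$ and $\{Cf<0\}=\{f<0\}$. Lemma 3(2) gives $\overline D\preceq D\preceq C$, so $\overline D\subseteq C$. Thus $f$ and $Cf$ agree on $\overline D$, which proves (†).

*Step 2: minimal witnesses.* We show that every saturated witness for $f\in\mathcal E\setminus\mathcal L^+$ includes a minimal saturated witness. By Zorn's lemma, it suffices to find a lower bound for each non-empty chain of saturated witnesses without a least element.

Such a chain has a strictly decreasing coinitial subfamily $(C_\xi)_{\xi<\kappa}$, with $\kappa$ infinite and regular. The sets $C_\xi\setminus C_{\xi+1}$ are non-empty and disjoint, so $\kappa\le|\Omega|$. By (CW), some $D$ is a witness for $C_\xi f$ for unboundedly many $\xi$. By (†), $\overline D$ is a saturated witness for $f$ included in those $C_\xi$, and hence in every member of the chain.

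*Step 3: finiteness.* Let $\mathcal C$ be the family of events that are minimal saturated witnesses for some gamble in $\mathcal E\setminus\mathcal L^+$. By Steps 1 and 2 it generates $\mathcal E$.

Suppose it contains distinct events $C_n$, $n\in\mathbb N$, with $C_n$ minimal for $f_n$. By (CW), there are $n\neq n'$ such that $C_nf_n$ and $C_{n'}f_{n'}$ have a common witness $D$. Then (†) and minimality give $C_n=\overline D=C_{n'}$, a contradiction. So $\mathcal C$ is finite.

*Step 4: essential events.* Let $C$ be essential, and take $f\in\mathcal E_C$ outside the right-hand side of Eq. (2). Then $f\notin\mathcal L^+$. A saturated witness $D\subsetneq C$ for $f$ would give $f\ge Df\in\mathcal E_D$, which is impossible. Hence $C\in\mathcal C$, and there are finitely many essential events.

Let $\mathcal N$ be the natural extension of the union of the sets $\mathcal E_C$ with $C$ essential. We prove $\mathcal E_C\subseteq\mathcal N$ for all $C\in\mathcal C$, by induction with respect to inclusion. Only the case of a non-essential $C$ needs an argument. In that case it suffices to show that $g\in\mathcal N$ whenever $g\in\mathcal E_D\setminus\mathcal L^+$ with $D\subsetneq C$ saturated. By Step 2, $g$ has a witness $D'\in\mathcal C$ with $D'\subseteq D$. Then $g\ge D'g\in\mathcal E_{D'}\subseteq\mathcal N$ by the induction hypothesis. Since $\mathcal C$ generates $\mathcal E$, we conclude that $\mathcal N=\mathcal E$.

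*Least size.* Let $\mathcal A$ generate $\mathcal E$, and take an essential $C$ and a gamble $f$ as at the start of Step 4. We have $f\ge\sum_ig_i$, with $g_i\in\mathcal E_{A_i}$ and $A_i\in\mathcal A$. Lemmas 1(1) and 3(2) give $A_i\preceq C$, so $\overline{A_i}\subseteq C$. By Step 1, $g_i\in\mathcal E_{\overline{A_i}}$. The choice of $f$ therefore forces $\overline{A_i}=C$ for some $i$. So every essential event is in the image of $\mathcal A$ under $A\mapsto\overline A$. □

**Proof of Proposition 1.** For infinite $\Omega$, the upper bound follows from Theorem 1.

Let $|\Omega|=n$, and let $e$ be the number of essential events. For each essential $C$, choose $f\in\mathcal E_C\setminus\mathcal L^+$ and a point $x$ with $f(x)<0$. The set $C':=C\setminus\{x\}$ is non-empty, and $C\preceq C'$ by Lemma 3(2). So $C'$ is not saturated, and $\overline{C'}=C$. Thus $C\mapsto C'$ is an injection from the essential events into the non-empty events that are not saturated. This gives $2e\le2^n-1$, that is, $e\le N$. The upper bound now follows from Theorem 2 and Lemma 2, using one partition for each essential event (or $\{\Omega\}$ if $e=0$).

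For the lower bounds, fix $x_0$ and put $X:=\Omega\setminus\{x_0\}$. We construct a set $\mathcal E$ for which $N$ events of the form $A\cup\{x_0\}$ belong to every generating family. No two of them lie in the same partition, so Lemma 2 completes the proof. In both constructions all desirable gambles are non-negative on $X$. Consequently every $g\in\mathcal E_B$ is strictly positive on $B\cap X$.

*Infinite case.* Identify $X$ with $Y\times\{0,1\}$, where $|Y|=|\Omega|$. Let $\mathcal A$ consist of the graphs of the maps $Y\to\{0,1\}$. It has $N$ members, none including another. Take $\mathcal E:=\mathcal E(\mathcal A)$ as in Example 2, and let $A\in\mathcal A$.

Given a generating family, we have $A-\{x_0\}\ge\sum_ig_i$, with $g_i\in\mathcal E_{B_i}$ and each $B_i$ in the family. Then $B_i\cap X\subseteq A$ for all $i$. Some $g_i$ is negative at $x_0$, so its $B_i$ contains $x_0$ and includes a member of $\mathcal A$. Hence $B_i=A\cup\{x_0\}$.

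*Finite case.* For $f\ge0$ on $X$, let $\phi(f):=\sum_{x,y\in X}\sqrt{f(x)f(y)}$. This function is continuous and positively homogeneous, and it is superadditive by the Cauchy–Schwarz inequality. Hence
$$\mathcal E:=\{f:f\ge0\text{ on }X,\ f(x_0)+\phi(f)>0\}$$
is coherent and satisfies (W).

Let $A\subseteq X$ have $a\ge1$ elements. The gamble $A-(a^2-\frac12)\{x_0\}$ is in $\mathcal E\setminus\mathcal L^+$. It therefore dominates a sum $\sum_ig_i$ as above, and again $B_i\subseteq A\cup\{x_0\}$. Suppose all these inclusions are strict. For each $i$, either $g_i(x_0)=0$ or $|B_i\cap X|\le a-1$. In the latter case $\phi(g_i)\le(a-1)\sum_{x\in X}g_i(x)$, by Cauchy–Schwarz. So in both cases
$$-g_i(x_0)\le(a-1)\sum_{x\in X}g_i(x).$$
Summing over $i$ gives $a^2-\frac12\le(a-1)a$, a contradiction. □

**Proof of Theorem 3.** Put $\mathcal K:=\mathcal E\cup\{0\}$. The $\mathcal F_j$ are increasing convex cones. By induction, their non-zero elements belong to every conglomerable coherent superset of $\mathcal E^\circ$, and in particular to $\mathcal E$. So $\mathcal F_m\setminus\{0\}$ is coherent, and it remains to prove that it is conglomerable. Let $\mathcal B_0$ be the partition into singletons.

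(a) *If $A$ is a union of elements of $\mathcal B_j$, $g\in\mathcal F_j$ and $-A^cg\in\mathcal K$, then $Ag\in\mathcal F_j$.*

Since $T_\delta f=0$ implies $f\geq0$, Lemma 1(3) gives $\mathcal F_0=\{f:T_\delta f\in\mathcal K\text{ for some }\delta>0\}$. The case $j=0$ then follows from
$$T_\delta(Ag)=A\,T_\delta g\ge T_\delta g-A^cg.$$
For $j\ge1$, write $g=g'+h$ with $g'\in\mathcal F_{j-1}$ and $h\in\mathcal F_{j-1}^{\mathcal B_j}$. Both $Ah$ and $A^ch$ belong to $\mathcal F_{j-1}^{\mathcal B_j}\subseteq\mathcal K$. Hence $-A^cg'=-A^cg+A^ch\in\mathcal K$. As $A$ is also a union of elements of $\mathcal B_{j-1}$, induction gives $Ag'\in\mathcal F_{j-1}$. Therefore $Ag=Ag'+Ah\in\mathcal F_j$.

(b) *If $j\ge1$ and $f\in\mathcal F_j$ vanishes outside some $B\in\mathcal B_j$, then $f\in\mathcal F_{j-1}$.*

Write $f=g+h$ with $g\in\mathcal F_{j-1}$ and $h\in\mathcal F_{j-1}^{\mathcal B_j}$. Then $-B^cg=B^ch\in\mathcal K$, so $Bg\in\mathcal F_{j-1}$ by (a). Hence $f=Bg+Bh\in\mathcal F_{j-1}$.

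Now let $f\in\mathcal F_m^{\mathcal B_j}$ and $B\in\mathcal B_j$. The gamble $Bf$ vanishes outside a single element of each of $\mathcal B_m,\dots,\mathcal B_j$. Repeated use of (b) gives $Bf\in\mathcal F_{j-1}$. Thus $f\in\mathcal F_{j-1}^{\mathcal B_j}\subseteq\mathcal F_m$. □

**Proof of Theorem 4.** (1) By induction, $\mathcal K_\alpha\setminus\{0\}$ is coherent and is included in every conglomerable coherent superset of $\mathcal E^\circ$. If $f\in\mathcal K_{\omega_1}^{\mathcal B_j}$, its countably many pieces $Bf$ all belong to one $\mathcal K_\alpha$ with $\alpha<\omega_1$, so $f\in\mathcal K_{\alpha+1}$. Hence $\mathcal K_{\omega_1}\setminus\{0\}$ is the conglomerable natural extension of $\mathcal E^\circ$.

(2) We use the classical method of reduction from well-founded trees. Let $S$ be the set of finite sequences of natural numbers. Write $|s|$ for the length of $s$, and $t\sqsubseteq s$ if $t$ is an initial segment of $s$. A *tree* is a non-empty subset of $S$ closed under initial segments, and it is *well-founded* if it has no infinite branch. Trees form a closed subset of $\{0,1\}^S$, in which the well-founded ones form a non-analytic set [2, Sections 27.A and 32.B].

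*The model.* Let
$$\Omega:=\{(s,k,\theta):s\in S,\ 0\le k\le|s|+1,\ \theta\in\{-1,1\}\},$$
and let $\Omega_s$ be the finite set of points with first coordinate $s$. The partition $\mathcal B_1$ consists of the events
$$B_t:=\{(s,|t|,\theta):s\sqsupseteq t,\ \theta=\pm1\},\qquad A_t:=\{(t,|t|+1,\theta):\theta=\pm1\}\qquad(t\in S).$$
The partition $\mathcal B_2$ consists of the events $D_{s,\theta}:=\{(s,k,\theta):0\le k\le|s|+1\}$. Define
$$\sigma_s(f):=\sum_{k,\theta}2^{-k}f(s,k,\theta),\qquad\mathcal D:=\{f\in\mathcal L\setminus\{0\}:\text{for each }s,\ \Omega_sf=0\text{ or }\sigma_s(f)>0\}.$$
The set $\mathcal D$ is coherent. It is conglomerable because $\sigma_s(f)=\sum_B\sigma_s(Bf)$ over any partition, with finitely many non-zero terms.

Let $\mathcal E$ be the conglomerable natural extension of $\mathcal D^\circ$. Since $\mathcal D^\circ\subseteq\mathcal E\subseteq\mathcal D$, Lemma 1 gives $\underline P_{\mathcal E}=\underline P_{\mathcal D}$ and $\mathcal E^\circ=\mathcal D^\circ$. So $\mathcal E$ is conglomerably expressible. The set $\mathcal D$ and the maps $T_\delta$ are Borel, and hence so is $\mathcal E^\circ=\bigcup_nT_{1/n}^{-1}(\mathcal D)$.

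Let $\mathcal F\subseteq\mathcal E$ be the conglomerable natural extension of the set (1) of the pair in the statement. If $B$ is $A_s$ or $D_{s,\theta}$, then
$$f=Bf\text{ and }\sigma_s(f)>0\ \Longrightarrow\ f\in\mathcal F,\tag{4}$$
because $B(f-\delta)\in\mathcal D$ for small $\delta>0$.

Given a tree $\tau$ and $t\in\tau$, define gambles $u_t,v_t$ by
$$u_t(s,|t|,\theta):=2^{|t|}\theta+4^{-|s|},\qquad v_t(s,|t|+1,\theta):=2^{|t|+1}\theta+4^{-|s|}$$
for $t\sqsubseteq s\in\tau$ and $\theta=\pm1$, with value zero elsewhere. Let $f_\tau:=u_\emptyset$. The map $\tau\mapsto f_\tau$ is continuous.

*If $\tau$ is well-founded, then $f_\tau\in\mathcal F$.* We show $u_t\in\mathcal F$ by well-founded induction. Assume this for all immediate successors $t'$ of $t$ in $\tau$.

The non-zero pieces of $v_t$ on $\mathcal B_1$ are the gambles $B_{t'}v_t=u_{t'}$ and the gamble $A_tv_t$. The last has $\sigma_t(A_tv_t)=2^{-|t|}4^{-|t|}>0$. By (4) and conglomerability, $v_t\in\mathcal F$.

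The non-zero pieces of $u_t-v_t$ on $\mathcal B_2$ correspond to $t\sqsubseteq s\in\tau$, and satisfy
$$\sigma_s\big(D_{s,\theta}(u_t-v_t)\big)=2^{-|t|-1}4^{-|s|}>0.$$
So $u_t-v_t\in\mathcal F$ as well, and therefore $u_t\in\mathcal F$.

*If $\tau$ has an infinite branch, then $f_\tau\notin\mathcal E$.* Let $(s_n)_{n\ge0}$ be the branch, with $|s_n|=n$. Call $f$ *thin* if $2^n\sigma_{s_n}(f)\to0$, and put
$$\lambda_n(f):=\sum_{k=0}^{n+1}2^{-k}f(s_n,k,-1),\qquad\mathcal N:=\{f\in\mathcal D:f\text{ is not thin, or }\liminf_n\lambda_n(f)\ge0\}.$$
We check that $\mathcal N$ is a conglomerable coherent superset of $\mathcal D^\circ$.

- It includes $\mathcal L^+$ and is closed under positive multiples. Each $\sigma_s$ is non-negative on $\mathcal D$, so a thin sum of elements of $\mathcal D$ has thin summands. Hence $\mathcal N$ is closed under sums.
- If $f\in\mathcal D^\circ$, then $f-\delta\{f<0\}\in\mathcal D$ for some $\delta>0$. So $\sigma_{s_n}(f)\ge\delta2^{-n-1}$ whenever $f$ takes a negative value on $\Omega_{s_n}$. If $f$ is thin, it is therefore non-negative on $\Omega_{s_n}$ for all large $n$. Thus $f\in\mathcal N$.
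- Suppose $f\ne0$ has all its pieces on $\mathcal B_2$ in $\mathcal N\cup\{0\}$. Then $f\in\mathcal D$ and $\lambda_n(f)=\sigma_{s_n}(D_{s_n,-1}f)\ge0$, so $f\in\mathcal N$.
- Suppose $f\ne0$ has all its pieces on $\mathcal B_1$ in $\mathcal N\cup\{0\}$. Then $f\in\mathcal D$. If $f$ is thin, so is each $B_{s_k}f$, because $0\le\sigma_s(B_{s_k}f)\le\sigma_s(f)$. For $n\ge r$,
$$\lambda_n(f)\ge\sum_{k=0}^r\lambda_n(B_{s_k}f)-2^{-r}\sup|f|.$$
Taking the lower limit in $n$ and then letting $r\to\infty$ gives $\liminf_n\lambda_n(f)\ge0$. So $f\in\mathcal N$.

Hence $\mathcal E\subseteq\mathcal N$. But $\sigma_{s_n}(f_\tau)=2\cdot4^{-n}$ and $\lambda_n(f_\tau)=-1+4^{-n}$, so $f_\tau\notin\mathcal N$.

*Conclusion.* The preimages of both $\mathcal E$ and $\mathcal F$ under $\tau\mapsto f_\tau$ equal the set of well-founded trees, so neither $\mathcal E$ nor $\mathcal F$ is analytic. On the other hand, analytic sets are closed under countable unions and intersections, finite products, and continuous images and preimages [2, Section 14.A]. Since $\mathcal L$ and $\mathcal K_0$ are Borel and the partitions are countable, every $\mathcal K_\alpha$ with $\alpha<\omega_1$ is analytic. It is therefore a proper subset of $\mathcal E\cup\{0\}$. □

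**Proof of Theorem 5.** (1) If $\underline E_\alpha\le\underline F$, then every $P\in\mathcal M(\underline F)$ satisfies
$$P(f-\underline E_\alpha(f|\mathcal B))\ge P(f-\underline F(f|\mathcal B))\ge0.$$
By induction, each $\mathcal M_\alpha$ is a compact convex set including $\mathcal M(\underline F)$. In particular $\mathcal M_\alpha=\mathcal M(\underline E_\alpha)$. Compactness gives $\underline E_\beta=\sup_{\alpha<\beta}\underline E_\alpha$ at every limit ordinal $\beta$.

Put $\underline Q:=\underline E_{\omega_1}\le\underline F$. For each gamble $g$, the non-decreasing real $\omega_1$-sequence $\underline E_\alpha(g)$ equals $\underline Q(g)$ from some countable stage on.

Fix $f$. Only countably many $B\in\mathcal B$ have $\underline Q(B)>0$. Choose $\alpha<\omega_1$ such that $\underline E_\alpha$ and $\underline Q$ agree on the gambles $B$ and $B(f-\underline Q(f|B))$ for all these $B$. Then $\underline E_\alpha(f|B)=\underline Q(f|B)$ for these events. For the remaining events, both values equal $\inf_Bf$. Hence
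$$\underline Q(f-\underline Q(f|\mathcal B))\ge\underline E_{\alpha+1}(f-\underline E_\alpha(f|\mathcal B))\ge0.$$
So $\underline Q$ is conglomerable and equals $\underline F$.

(2) Let $Y$ consist of the ordinals below $\gamma$ and two extra symbols $-1$ and $*$, where $-1$ is treated as the predecessor of $0$. Put $\Omega:=\{1,2,\dots\}\times Y$, partitioned into the events $B_n:=\{n\}\times Y$.

For each $\alpha<\gamma$, choose a sequence $a_\alpha(n)$ with $-1\le a_\alpha(n)<\alpha$ such that, for every $\beta<\alpha$, eventually $a_\alpha(n)\ge\beta$. This is possible because $\alpha$ is countable. Fix a free ultrafilter $\mathcal U$ on the positive integers and define
$$P_*(f):=\sum_n2^{-n}f(n,*),\qquad P_\alpha(f):=\frac12\sum_n2^{-n}f(n,\alpha)+\frac12\lim_{n\to\mathcal U}f(n,a_\alpha(n)).$$
Let $\underline P$ be the lower envelope of these previsions. Then $\underline P(B_n)\ge2^{-n-1}$, and $\underline F$ exists because $P_*$ is conglomerable.

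First, $P_\alpha\in\mathcal M_\beta$ whenever $\beta\le\alpha<\gamma$. We use induction on $\beta$, where the initial and limit cases are immediate. Assume the claim for $\beta$. Since $P_\alpha(B_nf)/P_\alpha(B_n)=f(n,\alpha)$, the gamble $g:=f-\underline E_\beta(f|\mathcal B)$ is non-negative at every point $(n,\alpha)$ with $\alpha\ge\beta$. If $\alpha>\beta$, then eventually $a_\alpha(n)\ge\beta$, and so $P_\alpha(g)\ge0$. Hence $P_\alpha\in\mathcal M_{\beta+1}$.

Second, for $-1\le\alpha<\gamma$, every $P\in\mathcal M_{\alpha+1}$ gives probability zero to each point $(n,\alpha)$. For $\alpha=-1$ this holds for all the previsions defining $\underline P$, and hence on $\mathcal M_0$.

For $\alpha\ge0$, put $G:=\{(n,a_\alpha(n)):n\ge1\}$. By induction, each point of $G$ has probability zero throughout $\mathcal M_\alpha$. Hence $\underline E_\alpha(-G|\mathcal B)=0$, and $P(G)=0$ for all $P\in\mathcal M_{\alpha+1}$. Among the previsions defining $\underline P$, only $P_\alpha$ charges $(n,\alpha)$, and
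$$P_\alpha(\{(n,\alpha)\})=2^{-n-1}\le\tfrac12=P_\alpha(G).$$
So $P(\{(n,\alpha)\})\le P(G)$ throughout $\mathcal M_0$, which completes the induction.

Together, the two claims give $P_\alpha\in\mathcal M_\alpha\setminus\mathcal M_{\alpha+1}$, and hence $\underline E_\alpha\ne\underline E_{\alpha+1}$, for all $\alpha<\gamma$. For $\gamma=\omega+1$ the space is countable and $\lim_n\underline E_n=\underline E_\omega\lneq\underline E_{\omega+1}\le\underline F$. □
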